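\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\fB}{f_{\mathrm{D},\mathrm{B}}}
\newcommand{\fE}{f_{\mathrm{D},\mathrm{E}}}
\newcommand{\ft}{f_{\mathrm{D},t}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}

\title{An Elementary Proof of the Separation between\\
Boosted and Parallel Histogram Transform Ensembles}
\author{Claude}
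\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hang's theorem that, over a class of
locally H\"older regression functions, the \textit{adaptive boosting histogram
transform} (\textit{ABHT}) has a smaller excess risk than every \textit{parallel
ensemble histogram transform} (\textit{PEHT}). The upper bound for ABHT comes from
a closed formula for each stage and Hoeffding's inequality. The lower bound for
PEHT comes from sorting the base learners into two groups and applying the
Cauchy--Schwarz inequality to the larger one. No empirical process theory is
needed. Both bounds are slightly stronger than the original ones, and a single
distribution is hard for all parallel ensembles at once. As in the original proof,
the tuning of ABHT depends on the regions of smoothness.
\end{abstract}

\section{Introduction}\label{sec:intro}

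An ensemble method builds a regressor out of many simple ones. Parallel methods
such as random forests \cite{breiman} fit the base learners separately and average
them, while sequential methods such as gradient boosting \cite{friedman} fit each
learner to the residuals of its predecessors. Histograms on randomly rotated and
shifted grids make it possible to compare the two strategies with the same base
learner. Under a global H\"older condition, convergence rates were obtained for the
parallel version in \cite{hllw} and for the boosted version in \cite{chyl}, but
these rates show no advantage for boosting.

Hang \cite{hang} obtained such an advantage by letting the smoothness vary over the
domain. The main result \cite[Theorem 3]{hang} says that an upper bound for ABHT
\cite[Theorem 1]{hang} is smaller, by a power of the sample size, than a lower bound
for PEHT \cite[Theorem 2]{hang}. The argument takes five lemmas and thirteen
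propositions. For the upper bound it passes through VC dimensions, covering and
entropy numbers, peeling and several oracle inequalities. For the lower bound it
estimates the cross terms between learners of different widths, under growth
conditions \cite[Propositions 6 and 7]{hang} that do not appear in the theorem. We
know of no other proof.

The contributions of this paper are the following.

\textit{(i)} With the parameters prescribed in \cite[Theorem 1]{hang}, a stage of
ABHT just averages residuals over bins. This gives a pointwise recursion for the
error, and one tail bound controls the noise in it. The resulting exponent is
slightly better than the original one.

\textit{(ii)} The cross terms in PEHT need not be estimated, because two kinds of
positivity rule out cancellation. The mean of a histogram is a damped orthogonal
projection of the target, and the weights it puts on the responses are nonnegative.
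Our lower bound therefore holds for arbitrary widths, and its constant does not
deteriorate with the number of distinct widths.

\textit{(iii)} We deduce the comparison theorem with the same range of sample sizes
and the same gain. We state explicitly two things that \cite{hang} leaves to its
proofs: the regularization parameters are chosen with knowledge of the regions, and
the risk of PEHT is taken at a worst-case distribution. Section~\ref{sec:comments}
explains why they are needed.

Sections~\ref{sec:prelim} and~\ref{sec:methods} describe the model and the two
methods. Section~\ref{sec:main} states the theorems and discusses earlier work.
Section~\ref{sec:error} isolates the estimates behind them, and
Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\cX=[0,1]^d$ and $[K]=\{1,\dots,K\}$. We write $\mu$ for Lebesgue measure,
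$|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for
the norm and inner product of $L_2(\cX)$. For an axis-parallel cube $B$, the cubes
$B\ominus t$ and $B\oplus t$ arise by moving every face inwards, respectively
outwards, by $t$. We put $\osc_U f=\sup_{x,x'\in U}|f(x)-f(x')|$.

\subsection{Least Squares Regression}

The sample $(X_i,Y_i)_{i=1}^n$ is i.i.d.\ from a distribution $\rP$ on
$\cX\times[-M,M]$ whose first marginal is uniform. Let $f(x)=\E(Y\mid X=x)$ and
$\varepsilon_i=Y_i-f(X_i)$. The excess least squares risk of a function $g$ is
$\cE(g)=\|g-f\|^2$. The symbol $\av_U$ denotes the average over the indices $i$
with $X_i\in U$. As in \cite{hang}, an empty average is $0$.

\subsection{Histogram Transforms}

A histogram transform of width $h$ is a map $H(x)=Rx/h+v$, where $R$ is a random
rotation and $v$ is uniform on $[0,1]^d$ and independent of $R$. Its \textit{bins}
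are the sets $H^{-1}(z+[0,1)^d)$, $z\in\mathbb{Z}^d$. They are cubes of volume $h^d$
and diameter $\sqrt d\,h$, and may stick out of $\cX$. All transforms are drawn
independently of the sample. We write $\E_H$ for the expectation over the transforms
and $\E$ for the expectation over both the transforms and the sample.

\subsection{Local H\"older Continuity}

Fix $K\ge2$, $c_L>0$, $0<\alpha_1<\dots<\alpha_K\le1$ and
$1=b_1>\dots>b_K>b_{K+1}=0$. Put $B_{K+1}=\emptyset$ and, for $k\in[K]$,
\[
B_k=\Bigl[\frac{1-b_k}2,\frac{1+b_k}2\Bigr]^d,\qquad
\Delta B_k=B_k\setminus B_{k+1},\qquad \Delta m_k=\mu(\Delta B_k).
\]
Thus $\sum_k\Delta m_k=1$. Let $w=\min_{k\in[K]}(b_k-b_{k+1})/2$ be the thickness of
the thinnest shell.

\begin{assumption}\label{ass}
For all $k\in[K]$ and $x,x'\in B_k$ we have $|f(x)-f(x')|\le c_L|x-x'|^{\alpha_k}$.
\end{assumption}

Let $\cP$ be the class of distributions as above that satisfy Assumption~\ref{ass}.
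Let $\cP_0\subset\cP$ consist of those for which the noise is independent of $X$
and, for each $k$, $\alpha_k$ is the largest H\"older exponent in $(0,1]$ of $f$ on
$B_k$. This is the setting of \cite[Assumption 2]{hang}. We prove the upper bound on
$\cP$ and the lower bound within $\cP_0$.

Throughout, $\delta\in(0,\alpha_1/d)$ is fixed and
\[
s_k=(2+2\delta)\alpha_k+d,\qquad \fh_k=n^{-1/s_k},\qquad r_k=\fh_k^{\alpha_k}.
\]
The letters $c,C$ stand for positive constants that depend only on
$d,K,M,c_L,\delta$ and $(\alpha_k)$. In particular, they do not depend on $(b_k)$.
Since $1/(n\fh_k^d)=r_k^{2+2\delta}$, we have
\begin{equation}\label{eq:scales}
\fh_1\le\dots\le\fh_K,\qquad r_1\ge\dots\ge r_K\ge n^{-1/2},\qquad
\frac{\log n}{n\fh_k^d}\le Cr_k^2 .
\end{equation}
Finally, $n_0\ge2$ is the first sample size for which $3\sqrt d\,\fh_K\le w$.

\section{Histogram Transform Ensemble Learning Methods}\label{sec:methods}

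\subsection{Adaptive Boosting Histogram Transform (ABHT)}

We recall the estimator analysed in \cite[Section 3.1]{hang}. Fix a shrinkage
parameter $\rho\in[0,1)$ and an exponent $p>2$. Start from $\ff^0=0$ and
$\fX_1=\cX$, with some initial partition of $\cX$ into cells. At stage $l$, for each
$h$ in a finite set $\boldsymbol h_l$ of widths and each $T\in\mathbb N$, draw $T$
transforms of width $h$. Let $\ff^l_{h,T}$ be the least squares fit on $\fX_l$ among
the functions $\rho\ff^{l-1}+g_1+\dots+g_T$, where $g_t$ is constant on the bins of
the $t$-th transform. A cell $Q\subset\fX_l$ \textit{selects} the pair $(h,T)$ that
minimizes
\begin{equation}\label{eq:select}
\lambda_1h^{-2d}+\lambda_2T^p
+\frac1n\sum_{i:X_i\in Q}\bigl(Y_i-\ff^l_{h,T}(X_i)\bigr)^2 .
\end{equation}
The parameters $\lambda_1\ge0$, $\lambda_2>0$ may vary with the stage, the cell and
the step below. (The value $\lambda_1=0$ is also used in the proof of
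\cite[Proposition 3]{hang}.) No rule for ties is given in \cite{hang}; we resolve
them in favour of the smaller width. The stage has two steps.
\begin{enumerate}
\item Each cell of the current partition of $\fX_l$ selects a pair. Let
$(\fh_{l,*},\fT_{l,*})$ be a selected pair of largest width, and let $\ff^l$ be the
corresponding fit.
\item Partition $\fX_l$ anew by the axis-parallel grid of side $\fh_{l,*}$, and let
each new cell select a pair. Removing the cells whose selected width is largest
leaves $\fX_{l+1}$.
\end{enumerate}
The output $\fB$ equals $\ff^l$ on $\fX_l\setminus\fX_{l+1}$, clipped to $[-M,M]$.
A \textit{tuning} is a choice of the sets $\boldsymbol h_l$ and of all the parameters
$\lambda_1,\lambda_2$. The pseudocode \cite[Algorithm 2]{hang} also discards the
widths above $\fh_{l,*}$ after stage $l$. That line is incompatible with the
increasing widths prescribed in \cite[Theorem 1]{hang}, and we follow the theorem.

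For $T=1$ the least squares problem splits over the bins. For each bin $A$,
\begin{equation}\label{eq:closed}
\ff^l_{h,1}=\rho\ff^{l-1}+\av_U\bigl(Y-\rho\ff^{l-1}(X)\bigr)
\qquad\text{on } U=A\cap\fX_l .
\end{equation}

\subsection{Parallel Ensemble Histogram Transform (PEHT)}

Take any $T\in\mathbb N$ and transforms $H_1,\dots,H_T$ of arbitrary deterministic
widths $h_1,\dots,h_T$. The $t$-th learner is $\ft=\av_A Y$ on each bin $A$ of
$H_t$, and the ensemble is $\fE=T^{-1}\sum_{t=1}^T\ft$.

\section{Main Results}\label{sec:main}

\subsection{The Regions of ABHT}

The widths and iteration numbers taken in \cite[Theorem 1]{hang}, and the accuracy
of the regions asserted in \cite[Proposition 3]{hang}, are
\begin{equation}\label{eq:loc}
\begin{gathered}
\fh_{l,*}=\fh_l,\qquad \fT_{l,*}=n^0=1\qquad(1\le l\le K),\\
B_l\ominus\fh_{l-1}\subset\fX_l\subset B_l\oplus\fh_{l-1}\quad(2\le l\le K),
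\qquad \fX_{K+1}=\emptyset .
\end{gathered}
\end{equation}

\begin{definition}
For $n\ge n_0$, a tuning is \textit{admissible} for $\rP$ if \eqref{eq:loc} holds
for all transforms, outside a set of samples of probability at most $(3K-1)/n$. For
$n<n_0$, every tuning is admissible.
\end{definition}

Our upper bound holds for every admissible tuning, however the regions depend on the
data. The next proposition makes it unconditional.

\begin{proposition}\label{prop:tuning}
For every $n$ there is a tuning, depending only on $n,d,M,\delta,(\alpha_k)$ and
$(b_k)$, that is admissible for all $\rP\in\cP$ and all $\rho\in[0,1)$.
\end{proposition}

\subsection{Upper Bound for ABHT}

\begin{theorem}\label{thm:upper}
Put
\[
\Phi_n=\sum_{k=1}^K\Delta m_k\,r_k^2
=\sum_{k=1}^K\Delta m_k\,n^{-\frac{2\alpha_k}{(2+2\delta)\alpha_k+d}} .
\]
There is a constant $c_B$ such that for all $n$, all $\rho\in[0,1)$, all
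$\rP\in\cP$ and every admissible tuning, $\E_H\,\cE(\fB)\le c_B\Phi_n$ with
probability $\rP^n$ at least $1-3K/n$, and
\begin{equation}\label{eq:upper}
\E\,\cE(\fB)\le c_B\Phi_n .
\end{equation}
In the range $n\ge n_0$, $\rho\le r_K/r_1$, one can take $c_B$ independent of
$(b_k)$.
\end{theorem}

The bound of \cite[Theorem 1]{hang} has $2\alpha_k-\delta d/(1+\delta)$ in place of
the numerator $2\alpha_k$, so it follows from this one.

\subsection{Lower Bound for PEHT}

\begin{theorem}\label{thm:lower}
Put
\[
\Psi_n=\inf_{h>0}\Bigl(n^{-1}h^{-d}+\sum_{k=1}^K\Delta m_k\,h^{2\alpha_k}\Bigr).
\]
There is a constant $c_E>0$ such that for every $n$ there is a distribution
$\rP_*\in\cP_0$ under which every PEHT satisfies
\begin{equation}\label{eq:lower}
\E\,\cE(\fE)\ge c_E\Psi_n .
\end{equation}
In the range $n\ge n_0$, one can take $c_E$ independent of $(b_k)$.
\end{theorem}

This bounds $\sup_{\rP}\inf_{\fE}\E\,\cE(\fE)$ from below, and hence also the
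quantity $\inf_{\fE}\sup_{\rP}\E\,\cE(\fE)$ of \cite[Theorem 2]{hang}.

\subsection{Comparison of ABHT and PEHT}

\begin{theorem}\label{thm:compare}
Let $c_B$, $c_E$ and $\rP_*$ be as in Theorems~\ref{thm:upper}
and~\ref{thm:lower}. Let $k^*$ maximize
$\Delta m_k\,n^{-2\alpha_k/((2+2\delta)\alpha_k+d)}$ over $k\in[K]$, and write
$\alpha=\alpha_{k^*}$ and $m=\Delta m_{k^*}$. Suppose that
$m<(Kc_B/c_E)^{-(2\alpha+d)/(2\alpha)}$ and
\[
n\le N(\delta):=\biggl\lfloor\biggl(\Bigl(\frac{Kc_B}{c_E}\Bigr)
^{-\frac{2\alpha+d}{2\alpha}}\frac1m\biggr)^{\frac{\alpha(2\alpha+d)}{10d^2\delta}}
\biggr\rfloor .
\]
Then under $\rP_*$, every PEHT and every admissibly tuned ABHT satisfy
\begin{equation}\label{eq:compare}
\E\,\cE(\fE)\ \ge\ n^{\frac{10d^2\delta}{(2\alpha+d)^2}}\;\E\,\cE(\fB).
\end{equation}
For the tuning of Proposition~\ref{prop:tuning}, the risk on the right may be
replaced by its supremum over $\cP$.
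\end{theorem}

\subsection{Comments and Discussions}\label{sec:comments}

Nothing in this subsection is needed for the proofs. We use the function
$f_0\ge0$ of \eqref{eq:f0}, whose H\"older exponent on $B_k$ is exactly $\alpha_k$.

\paragraph{The tuning depends on the regions.}
Proposition~\ref{prop:tuning} steers the stopping rule through penalties that depend
on the cubes $B_k$. So do the proofs of \cite[Propositions 2 and 3]{hang}, where the
penalties of a cell are chosen according to the shell that contains it. This cannot
be avoided if \eqref{eq:loc} is to hold. Take two families of cubes with
$|b_2-b_2'|>4\fh_1$. No set $\fX_2$ satisfies \eqref{eq:loc} for both, whereas $f=0$
satisfies Assumption~\ref{ass} for both. Hence, for large $n$, no tuning is
admissible throughout both classes. The same holds for $\cP_0$: with
$f=\epsilon f_0$ and noise uniform on $[-M/2,M/2]$, the total variation distance
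between the two laws of the sample tends to $0$ with $\epsilon$. We therefore do not
claim that ABHT discovers unknown regions.

\paragraph{The comparison is a worst-case statement.}
The distribution is not specified in \cite[Theorem 3]{hang}, which is derived from a
worst-case lower bound. Inequality \eqref{eq:compare} cannot hold at every
$\rP\in\cP_0$. Fix $n\ge n_0$, $\rho=0$ and the tuning of
Proposition~\ref{prop:tuning}, and take $f=\epsilon f_0$ with noise $\pm M/2$. With
probability $2^{-n}$ all responses are at least $M/2$, and then so are all nonempty
bin averages. Hence the risk of ABHT stays away from $0$ as $\epsilon\to0$. A single
histogram of width $h$ has risk at most $\|f\|^2+4M^2nh^d$, which tends to $0$ as
$\epsilon,h\to0$.

\paragraph{The constants.}
In \cite{hang} the constants are only asserted to be independent of $n$. Their
independence of $(b_k)$ shows that the hypotheses of Theorem~\ref{thm:compare} can be
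met. Take $K=2$, $\rho\le r_2/r_1$ and $\Delta m_1=n^{-\gamma}$ with
$\gamma=(\alpha_2-\alpha_1)/(d+4)^2$, and fix $\delta$ with
$10d^2\delta<\gamma\alpha_1(2\alpha_1+d)$. For large $n$ we have
$w\ge n^{-\gamma}/(2d)$, $\fh_2\le n^{-1/(d+4)}$ and $r_2^2\le n^{-2\gamma}r_1^2$.
Thus eventually $n\ge n_0$, $k^*=1$ and $n\le N(\delta)$, and the ratio of the two
risks grows like a power of $n$.

\paragraph{Exponents that are not attained.}
The local exponent is defined in \cite{hang} as a supremum. If one does not assume
that it is attained, Assumption~\ref{ass} still holds, for some $c_L$, with the
exponents $\alpha_k'=\alpha_k-\delta d/(2+2\delta)>0$. Keep the widths $\fh_k$ and
replace $r_k$ by $\fh_k^{\alpha_k'}$. Then \eqref{eq:scales} and the proof of
Theorem~\ref{thm:upper} remain valid, and give exactly the exponents of
\cite[Theorem 1]{hang}.

\paragraph{Earlier work.}
The model, ABHT and the form of the three theorems are due to Hang \cite{hang}. Our
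tools are standard. The bin-by-bin analysis of histograms is classical
\cite[Chapter 4]{gkkw}. Arlot and Genuer \cite{ag} study the bias of a purely random
forest by viewing it as an average of projections. Bounding the variance of a forest
from below by counting the points that receive weight is an idea of Lin and Jeon
\cite{lj}. Sums of small bumps are the usual hard targets for H\"older classes
\cite[Chapter 2]{tsybakov}, and the fact that a randomly shifted grid rarely
separates nearby points underlies random binning \cite{rr}. For adaptation to
\textit{unknown} local smoothness by a stopping rule, in the setting of CART and
under structural assumptions, see Xu, Cai and Tan \cite{xct}.

\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis for ABHT}

For a measurable $U\subset\cX$, let $\xi(U)=|\av_U\varepsilon|$ if $U$ contains a
sample point, and $\xi(U)=M$ otherwise. The following bound requires no minimal
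volume, so it also covers the small pieces of bins cut off by a region.

\begin{lemma}\label{lem:noise}
For fixed $U$ and $\tau>0$, we have
$\rP^n\bigl(\mu(U)\xi(U)^2>6M^2\tau/n\bigr)\le2e^{-\tau}$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $\rP\in\cP$ and $n\ge n_0$, and fix the transforms. There is an event of
probability $\rP^n$ at least $1-n^{-2}$ on which \eqref{eq:loc} implies
$\cE(\fB)\le C(\Phi_n+\rho^2r_1^2)$.
\end{proposition}

\subsection{Error Analysis for PEHT}

Write $a(h)=\sum_k\Delta m_k\,h^{2\alpha_k}$. If the target oscillates just below
the scale $h$, a parallel ensemble either misses the oscillation or pays the
variance of that scale.

\begin{proposition}\label{prop:lower}
For every $n$ and $0<h\le w/(3\sqrt d)$ there is a $\rP\in\cP_0$ under which every
PEHT satisfies $\E\,\cE(\fE)\ge c\min\{a(h),\,n^{-1}h^{-d}\}$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

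\subsection{Proofs Related to ABHT}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
We may assume $n\ge n_0$. Put $\fh_0=n^{-3}/(2\sqrt d)<\fh_1$, and let
$\boldsymbol h_l$ be any finite set with minimum $\fh_0$ and maximum $\fh_l$. Outside
an event of probability at most $n^2(2\sqrt d\,\fh_0)^d\le1/n$, no two sample points
are within distance $\sqrt d\,\fh_0$. Then $\ff^l_{\fh_0,1}$ interpolates the data in
$\fX_l$, whatever the transform.

If the earlier stages used $T=1$, then \eqref{eq:closed} gives
$|\ff^l_{h,1}|\le(2^l-1)M$ by induction. So for $l\le K$ and $T=1$ the last term of
\eqref{eq:select} is at most $4^KM^2$. Taking $\lambda_2=4^KM^2$ everywhere thus
forces $T=1$ at every stage. A cell then selects $\fh_l$ if its $\lambda_1$ exceeds a
deterministic threshold, and it selects $\fh_0$ if $\lambda_1=0$. In Step~2 of stage
$l$, take $\lambda_1=0$ for the grid cubes contained in $B_{l+1}$. In all other cases
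take $\lambda_1$ above the threshold. Step~1 then returns $(\fh_l,1)$.

Suppose that $B_l\ominus\fh_{l-1}\subset\fX_l$, which is true for $l=1$. As
$\fh_{l-1}<w$, the set $\fX_l$ strictly contains $B_{l+1}$, so some cell selects
$\fh_l$ in Step~2. Hence $\fX_{l+1}$ is the union of the grid cubes contained in
$B_{l+1}$. It is empty if $l=K$, and lies between $B_{l+1}\ominus\fh_l$ and $B_{l+1}$
if $l<K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $0<t\le2M$ and $s=t^2/(2M^2)\le2$. Hoeffding's inequality \cite{hoeffding} says
that the mean of $N$ independent centred variables, each confined to an interval of
length $2M$, exceeds $t$ in absolute value with probability at most $2e^{-sN}$. Apply
it given $X_1,\dots,X_n$, with $N$ the number of sample points in $U$; for $N=0$ the
resulting bound is trivial. Since $N$ is binomial and $1-e^{-s}\ge s/3$,
\[
\rP^n(\xi(U)>t)\le2\bigl(1-\mu(U)(1-e^{-s})\bigr)^n
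\le2\exp\bigl(-n\mu(U)t^2/(6M^2)\bigr).
\]
For $t>2M$ the left side vanishes. Now take $t^2=6M^2\tau/(n\mu(U))$; the case
$\mu(U)=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $H_l$ be the transform drawn for the pair $(\fh_l,1)$ at stage $l$.

\textit{The event.} At most $Cn$ bins of $H_1,\dots,H_K$ meet $\cX$. A bin $A$ of
$H_l$ meets at most $J_l=C(\fh_l/\fh_1)^d$ cubes of the grids with sides
$\fh_1,\dots,\fh_{l-1}$. Under \eqref{eq:loc}, $\fX_l$ arises from $\cX$ by removing
cubes of these grids, so $A\cap\fX_l$ belongs to a fixed family of at most $2^{J_l}$
sets. Apply Lemma~\ref{lem:noise} with $\tau=C\log n$ to the bins contained in $\cX$,
and with $\tau=J_l+C\log n$ to the members of these families. By the union bound and
\eqref{eq:scales}, with probability at least $1-n^{-2}$, all bins $A$ of all $H_l$
satisfy
\begin{align}
\xi(A)&\le Cr_l &&\text{if } A\subset\cX,\label{eq:full}\\
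\mu(U)\xi(U)^2&\le C(\fh_l/\fh_1)^d\,\frac{\log n}{n}\le C\fh_l^d\,r_1^2
&&\text{for every possible } U=A\cap\fX_l.\label{eq:cut}
\end{align}
Assume this and \eqref{eq:loc}. The rest of the proof is deterministic.

\textit{The recursion.} Put $\eta=\sqrt d\,\fh_K\le w/3$, which bounds all widths
and all bin diameters. Let $G_l=B_l\ominus2\eta$. By \eqref{eq:loc}, a bin of $H_l$
that meets $G_l$ lies in $B_l\cap\fX_l$, and $\fX_{l+1}\subset G_l$. Put
$e_l=\sup_{G_l}|\ff^l-f|$ and $e_0=0$. Let $A$ be a bin of $H_l$ and
$U=A\cap\fX_l$. If $U$ contains a sample point, then \eqref{eq:closed} reads
\[
\ff^l-f=\rho\bigl[(\ff^{l-1}-f)-\av_U(\ff^{l-1}-f)\bigr]
+(1-\rho)(\av_Uf-f)+\av_U\varepsilon\qquad\text{on }U.
\]
Otherwise it reads $\ff^l-f=\rho(\ff^{l-1}-f)-(1-\rho)f$. In both cases
\begin{equation}\label{eq:rec}
|\ff^l-f|\le2\rho e_{l-1}+\osc_Uf+\xi(U)\qquad\text{on }U.
\end{equation}
For $l=1$ we used that $\ff^1$ does not depend on $\rho$, so that we may set
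$\rho=0$.

\textit{Away from the boundaries.} If $A$ meets $G_l$, then $U=A\subset B_l$ and
$\osc_Uf\le Cr_l$. So \eqref{eq:full} and \eqref{eq:rec} give
$e_l\le2\rho e_{l-1}+Cr_l$. As there are $K$ stages, this yields first
$e_l\le Cr_1$ and then $e_l\le C(r_l+\rho r_1)$. Let $S$ be the set of points of
$\cX$ within $\ell_\infty$-distance $2\eta$ of $\bigcup_k\partial B_k$. By
\eqref{eq:loc}, a point of $\fX_l\setminus\fX_{l+1}$ outside $S$ lies in
$G_l\cap\Delta B_l$. Clipping does not increase the error, so
\[
\int_{\cX\setminus S}(\fB-f)^2\le\sum_{l=1}^K\Delta m_l\,e_l^2
\le C(\Phi_n+\rho^2r_1^2).
\]

\textit{Near the boundaries.} We claim that always $\osc_Uf\le Cr_1$. This is clear
for $l=1$. For $l\ge2$, move two points of $U$ to their nearest points in $B_l$. Each
moves by at most $\sqrt d\,\fh_{l-1}$ within $B_{l-1}$, and their distance does not
increase. Hence $\osc_Uf\le C(r_{l-1}+r_l)\le Cr_1$. Now \eqref{eq:cut} and
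\eqref{eq:rec} give
\[
\int_{A\cap\fX_l}(\ff^l-f)^2\le C\mu(A)\,r_1^2 .
\]
The bins of $H_l$ that meet $S$ are disjoint and lie within $\ell_\infty$-distance
$3\eta$ of $\bigcup_k\partial B_k$, so their total volume is at most $C\eta$. Summing
over these bins and over $l$, and using $\eta\le1-b_2\le\Delta m_1$, we get
\[
\int_S(\fB-f)^2\le C\eta r_1^2\le C\Delta m_1r_1^2\le C\Phi_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $\cE(\fB)\le4M^2$ and $\Phi_n\ge r_K^2\ge1/n$. So any
$c_B\ge4M^2n_0$ works for $n<n_0$. Let $n\ge n_0$, and let $q$ be the conditional
probability, given the sample, that the event of Proposition~\ref{prop:upper} fails.
Then $\E q\le n^{-2}$, so $\rP^n(q>1/n)\le1/n$. With admissibility, this shows that
\[
\E_H\,\cE(\fB)\le C(\Phi_n+\rho^2r_1^2)+4M^2/n
\]
with probability at least $1-3K/n$. Averaging over the sample adds at most
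$12KM^2/n$. Finally, $\rho^2r_1^2\le\Phi_n/\Delta m_1$ for all $\rho\in[0,1)$, and
$\rho^2r_1^2\le r_K^2\le\Phi_n$ if $\rho\le r_K/r_1$.
\end{proof}

\subsection{Proofs Related to PEHT}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textit{The target.} Put $u=h/(2d^{3/2})$. Up to a null set, each $\Delta B_k$ is a
disjoint union of boxes whose sides are at least $w\ge u$: for $k<K$, cut along the
hyperplanes bounding $B_{k+1}$. Packing each box, we find cubes $Q=z_Q+(0,u)^d$ that
are disjoint, lie in $\Delta B_k$, and have total volume at least
$2^{-d}\Delta m_k$. Fix a nonzero $1$-Lipschitz function $\phi$ on $\mathbb R^d$ that
vanishes outside $(0,1)^d$ and has integral $0$. Note that $|\phi|\le1/2$. With
$\kappa=\min\{c_L,M\}/2$, define
\[
g(x)=\kappa u^{\alpha_k}\phi\bigl((x-z_Q)/u\bigr)
\qquad\text{for }x\in Q\subset\Delta B_k,
\]
and $g=0$ elsewhere. Then $g$ is Lipschitz, $|g|\le M/4$ and $\|g\|^2\ge c\,a(h)$.
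The cube $B_k$ contains only bumps with exponents at least $\alpha_k$, so for
$x,x'\in B_k$,
\[
|g(x)-g(x')|\le\kappa u^{\alpha_k}\min\{1,|x-x'|/u\}\le\kappa|x-x'|^{\alpha_k}.
\]
Let $Y=g(X)+\varepsilon$, where $\varepsilon=\pm M/2$ with equal probabilities,
independently of $X$. Call the $t$-th learner \textit{blind} if $h_t\ge h$ or
$nh_t^d\le1/2$.

\textit{Case 1: at least half of the learners are blind.} Let $\Pi_t$ be the
orthogonal projection of $L_2(\cX)$ onto the functions that are constant on the bins
of $H_t$. Given $H_t$, the mean of $\ft$ on a bin $A$ is $q_A\Pi_tg$, where
$q_A\le\min\{1,nh_t^d\}$ is the probability that $A$ contains a sample point. Hence
\begin{equation}\label{eq:proj}
\E\langle g,\ft\rangle=\E_H\sum_Aq_A\int_{A\cap\cX}(\Pi_tg)^2
\le\min\{1,nh_t^d\}\;\E_H\|\Pi_tg\|^2\le\|g\|^2 .
\end{equation}
Suppose that $h_t\ge h$. On a cube $Q$, each coordinate of $H_t$ ranges over an
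interval of length at most $\sqrt d\,u/h_t\le1/(2d)$, whose position modulo $1$ is
uniform. So $Q$ lies in a single bin with probability at least $1/2$, in which case
$\Pi_t$ annihilates the bump on $Q$. Thus $\Pi_tg=\Pi_tg'$, where $g'$ is the sum of
the bumps on the cubes that are cut, and
$\E_H\|\Pi_tg\|^2\le\E_H\|g'\|^2\le\|g\|^2/2$.

Therefore the left side of \eqref{eq:proj} is at most $\|g\|^2/2$ for both kinds of
blind learners. Averaging over $t$ gives $\E\langle g,g-\fE\rangle\ge\|g\|^2/4$. By
the Cauchy--Schwarz inequality,
\[
\E\|\fE-g\|^2\ge\|g\|^2/16\ge c\,a(h).
\]

\textit{Case 2: more than half of the learners are not blind.} Fix
$x\in[1/4,3/4]^d$ and let $V=x+[-\sqrt d\,h,\sqrt d\,h]^d\subset\cX$. Write
$\fE(x)=\sum_iW_iY_i$, where the weights $W_i\ge0$ depend only on the inputs and the
transforms. For a learner that is not blind, the bin of $x$ lies in $V$ and contains
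a sample point with probability at least $1-e^{-1/2}\ge1/3$. When it does, that
learner gives total weight $1/T$ to the points in $V$. By the Cauchy--Schwarz
inequality,
\[
\frac1{36}\le\Bigl(\E\sum_iW_i\boldsymbol 1_V(X_i)\Bigr)^2
\le n\mu(V)\;\E\sum_iW_i^2 .
\]
Given the inputs and the transforms, $\fE(x)$ has variance $(M^2/4)\sum_iW_i^2$.
Hence $\E(\fE(x)-g(x))^2\ge c\,n^{-1}h^{-d}$, and integration over $x$ gives
$\E\|\fE-g\|^2\ge c\,n^{-1}h^{-d}$.

\textit{Exact exponents.} It remains to move the distribution into $\cP_0$. With
$x_1$ the first coordinate of $x$, let
\begin{equation}\label{eq:f0}
f_0(x)=\sum_{j=1}^K\bigl|x_1-(1-b_j)/2\bigr|^{\alpha_j}.
\end{equation}
On $B_k$, the terms with $j<k$ are Lipschitz, those with $j>k$ are
$\alpha_j$-H\"older, and the term $j=k$ has exponent exactly $\alpha_k$. So for small
$\epsilon>0$, the target $g+\epsilon f_0$ with the same noise defines a member of
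$\cP_0$. This perturbation changes the error $\fE-f$ of any PEHT by at most
$2K\epsilon$ at every point. For small enough $\epsilon$, the lower bound therefore
persists for all PEHTs with $c/2$ in place of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $a$ is continuous and increasing with $a(1)=1$, so some $h_*\in(0,1]$
satisfies $a(h_*)=n^{-1}h_*^{-d}$. Then $\Psi_n\le2a(h_*)$. Apply
Proposition~\ref{prop:lower} with $h=\min\{h_*,w/(3\sqrt d)\}$. Since $h\le h_*$ and
all $\alpha_k\le1$,
\[
\E\,\cE(\fE)\ge c\,a(h)\ge c\,(h/h_*)^2a(h_*)\ge(c/2)(h/h_*)^2\,\Psi_n .
\]
For all $n$ we have $h/h_*\ge w/(3\sqrt d)$, which proves \eqref{eq:lower}. Moreover,
$a(h_*)\ge h_*^{2\alpha_K}$ gives $h_*\le n^{-1/(2\alpha_K+d)}\le\fh_K$. So $h=h_*$
when $n\ge n_0$.
\end{proof}

\subsection{Proof of the Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Put $\beta=2\alpha/(2\alpha+d)$ and $\theta=10d^2\delta/(2\alpha+d)^2$. A sum of two
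positive numbers is at least any weighted geometric mean of them, so
\[
\Psi_n\ge\inf_{h>0}\,(n^{-1}h^{-d})^\beta(mh^{2\alpha})^{1-\beta}
=m^{1-\beta}n^{-\beta}.
\]
Since $\beta-2\alpha/s_{k^*}\le4\alpha^2\delta/(2\alpha+d)^2\le\theta$, the choice of
$k^*$ gives $\Phi_n\le Km\,n^{\theta-\beta}$. The outer exponent in $N(\delta)$
equals $\beta/(2\theta)$, so $n\le N(\delta)$ implies
$Kc_Bn^{2\theta}\le c_Em^{-\beta}$. Altogether,
\[
c_E\Psi_n\ge c_Em^{-\beta}\cdot m\,n^{-\beta}
\ge Kc_B\,m\,n^{2\theta-\beta}\ge n^\theta c_B\Phi_n .
\]
Both assertions now follow from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\section{Conclusion}

We have derived the comparison of ABHT and PEHT in \cite{hang}, together with both
risk bounds behind it, from the inequalities of Hoeffding and Cauchy--Schwarz. The
proof also shows where the gap comes from. A suitably tuned ABHT uses small bins only
where the target is rough. A parallel ensemble that resolves the rough region must
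give a fixed share of its weight to small bins everywhere, and it pays their variance
on the whole domain.

\end{document}
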